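\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{Efficient Bandit Multiclass Learning with $O(\log T)$ Mistakes\\ on Log-Concave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an efficient algorithm for bandit multiclass linear classification that makes $O(\log T)$ mistakes on linearly separable examples drawn from an unknown log-concave distribution. No margin is needed, and classes may be arbitrarily rare. The dependence on $T$ is optimal, and the leading factor is polynomial in the dimension for every fixed number of classes. For Gaussian and other well-conditioned log-concave distributions, we also bound the mistakes, for every $\alpha>0$, by $T^\alpha$ times a quasi-polynomial in the dimension and the number of classes. Earlier guarantees for efficient algorithms grow at least as $\sqrt T$ in both settings. For log-concave data, this answers the question of \citet{BOZ17} of how to reduce exploration so that only logarithmically many mistakes remain.
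\end{abstract}

\section{Introduction}

In bandit multiclass classification, a learner sees examples $x_t\in\R^d$ one at a time and guesses one of $k$ labels for each. It is told only whether the guess was right. After a wrong guess the true label stays hidden, so the learner must sometimes try labels that it believes to be wrong. Most of these trials are mistakes. The basic question is how few of them an efficient learner needs when some linear classifier labels the data perfectly.

\citet{KST08} introduced the linear version of the problem. On data with margin $\gamma$, their Banditron makes $O(\sqrt{kT}/\gamma)$ mistakes. They also showed that exhaustive search makes only $O(k^2d\ln(d/\gamma))$, and \citet{DH13} obtained a dimension-free bound, again inefficiently.

A line of work prompted by \citet{AR09} then obtained $\tilde O(\sqrt T)$ surrogate regret efficiently on arbitrary data \citep{BOZ17,FKLMS18,H20}. On separable data these bounds still grow as $\sqrt T$. \citet{BOZ17} located the obstacle. At a constant exploration rate, the greedy label of their algorithm SOBA is wrong only logarithmically often. They left open how to lower the exploration so that the label actually played is equally accurate.

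\citet{BPSTWZ19} obtained a bound independent of $T$ with a kernel Perceptron. It is the smaller of $2^{\tilde O(k\log^2(1/\gamma))}$ and $2^{\tilde O(\sqrt{1/\gamma}\log k)}$. For continuous data, the margin of $T$ examples is typically of order $1/T$ or less, and both expressions exceed $T$. The same paper shows that fitting a linear classifier to right and wrong guesses is NP-hard. To our knowledge, no efficient algorithm was known to beat $\sqrt T$ even for Gaussian examples and a general fixed number of classes.

A closely related problem is learning intersections of halfspaces, since the feedback for one label is the indicator of such an intersection. It has been studied under Gaussian and log-concave distributions \citep{KOS08,KLT09,V10}, and under arbitrary distributions with and without a margin \citep{KS08,APS26,PV26}. The distribution-specific guarantees depend too heavily on the accuracy to give logarithmic mistake bounds, and the others are superpolynomial in the dimension or the inverse margin. Multiclass learning with Gaussian examples and fully observed labels is studied by \citet{DIM26}.

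Here we let the learner decide \emph{where} to explore. It uses its own mistakes, whose labels it does not know, to train a detector for further mistakes, and it explores only where the detector fires. The detector may raise polynomially many false alarms for each true one. We show that under log-concavity this slack removes the need for a margin, and that a linear program finds the detector. For every log-concave distribution, the result is $(d+1)^{O(k\ln k)}\ln T$ mistakes (Theorem~\ref{thm:main}). For Gaussian examples, a second choice of features gives $\exp\big(O((\ln T)^{1/3}\ln^3(kd\ln T))\big)$ mistakes (Theorem~\ref{thm:many}).

\section{Definitions and Settings}

Let $[k]=\{1,\dots,k\}$, and assume $k\ge2$ and $T\ge3$. A matrix $W\in\R^{k\times d}$ with rows $w_1,\dots,w_k$ predicts $W(x)=\arg\max_i\inn{w_i}{x}$, with ties going to the smallest index. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

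An unknown distribution $\mu$ on $\R^d$ and an unknown matrix $U$ with rows $u_1,\dots,u_k$ are fixed in advance. We assume that $\max_i\inn{u_i}{x}$ is attained at a single index for $\mu$-almost every $x$.

\noindent For $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item The learner sees a fresh example $x_t\sim\mu$, whose hidden label is $y_t=U(x_t)$.
\item It predicts $\tilde y_t\in[k]$, possibly at random.
\item It observes $\one[\tilde y_t\ne y_t]$.
\end{enumerate}
The number of mistakes is $M_T=\sum_{t\le T}\one[\tilde y_t\ne y_t]$. Expectations are over both the examples and the learner's randomness.

We call $\mu$ \emph{log-concave} if it has a log-concave density on some affine subspace. A coordinate of $x$ may thus be constant, so classifiers with biases are included. We call $\mu$ \emph{$\chi$-conditioned} if it is an affine image of a distribution with density $e^{-V}$, where $V$ is twice continuously differentiable and $I\preceq\nabla^2V\preceq\chi I$. Such a $\mu$ is log-concave, and every Gaussian is $1$-conditioned.

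A learner is \emph{efficient} if it uses $\mathrm{poly}(T,k,d)$ real arithmetic operations and solves that many linear or convex quadratic programs of size $\mathrm{poly}(T,k,d)$. Such programs take time polynomial in the bit length of their data.

The following notation always refers to the learner's current matrix $W$. Its \emph{cells} are the convex sets $C_i=\{x:W(x)=i\}$. Its \emph{mistake set} is $E=\{x:W(x)\ne U(x)\}$, and $\eps=\mu(E)$. We write $\nu$ for $\mu$ conditioned on $E$. For $j\ne i$, let
\[
z_{ij}(x)=\inn{u_j-u_i}{x},\qquad P_{ij}=C_i\cap\{z_{ij}>0\}.
\]
A pair $(i,j)$ is \emph{active} if $\mu(P_{ij})>0$. Up to a null set, $E$ is the union of the $P_{ij}$ over active pairs.

\section{A History of Exploration Rules}

The Banditron and SOBA explore at a rate that ignores the example. To see what this costs, take Gaussian examples, one dominant class, and other classes that occupy distant halfspaces of mass $T^{-1/2}$. Ignoring the rare classes costs about $\sqrt T$ mistakes. Blind exploration needs about $\sqrt T$ trials to hit one of them.

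Active learning suggests exploring near the current decision boundary, which is very effective for a homogeneous halfspace under an isotropic log-concave distribution \citep{BL13}. In the example above, however, the learner has seen a single label and has no boundary to be near.

It does have the examples on which it erred. Learning $E$ accurately from them means learning an intersection of halfspaces with almost no margin. But the learner needs only a set that catches a fair share of $E$ and has mass comparable to $\eps$. It can therefore move each hyperplane outward. The next lemma bounds the price of doing so.

\begin{lemma}\label{lem:scale}
Let $\mu$ be log-concave and let $(i,j)$ be active. After multiplying $z_{ij}$ by a suitable positive number,
\begin{equation}\label{eq:scale}
\mu\big(C_i\cap\{z_{ij}>t\}\big)\le e^{-t}\mu(P_{ij})\le e^{-t}\eps\qquad\text{for all }t\le0\text{ and all }t\ge1.
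\end{equation}
\end{lemma}
\begin{proof}
Let $G(t)$ be the left side. If $z_{ij}$ is constant on the support of $\mu$, scale it to equal $1$ there. Otherwise $G$ is continuous and tends to $0$, so we can scale to make $G(1)=G(0)/e$. By the theorem of \citet{P73}, $\ln G$ is concave. Outside $(0,1)$ it lies below the line through its values at $0$ and $1$.
\end{proof}

From now on each $z_{ij}$ is scaled in this way. The scaling is used only in the analysis. In these units, almost all of $P_{ij}$ lies within a constant distance of the hyperplane, and moving the hyperplane outward by a constant multiplies the mass by at most a constant. Neither constant depends on $\eps$.

\section{Mistake Detector Algorithm}

Algorithm~\ref{alg} states the Mistake Detector Algorithm (MIDA). It takes a \emph{feature rule}, which builds a map $\phi:\R^d\to\R^D$ from $W$ and from $m_0$ past mistakes, called \emph{anchors}. The absolute constant $c_0\ge8$ is fixed in Subsection~\ref{sec:proof}.

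\begin{algorithm}[t]
\caption{Mistake Detector Algorithm (MIDA)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A feature rule with parameters $m_0,D$; numbers $\rho\in(0,1]$ and $\Lambda\ge1$.
\STATE Set $W=0$ and $m=\lceil c_0D/\rho^2\rceil$.
\FOR{epochs $s=1,2,\dots$}
\STATE\label{st:wait} Predict $W(x_t)$ until $m_0+m$ mistakes have occurred. Let $\hat n$ be the number of rounds used, divided by $m_0+m$.
\STATE Build $\phi$ using the first $m_0$ of these mistakes as anchors. Let $S$ be the other $m$.
\STATE\label{st:back} Predict $W(x_t)$ for $n_1=\lfloor\hat n/(4\Lambda)\rfloor$ rounds. Let $S'$ be all the examples seen in these rounds.
\STATE\label{st:lp} Among functions $f=\inn{\theta}{\phi}$ with $f\le0$ on $S'$, maximize $\frac1m\sum_{x\in S}\min(f(x),1)$, breaking ties by least $\|\theta\|$. Let $F=\{f>0\}$.
\STATE\label{st:exp} For $n_2=\lceil16k^2d\,\hat n/\rho\rceil$ rounds, predict a uniformly random label if $x_t\in F$, and $W(x_t)$ otherwise. Store $(x_t,y_t)$ whenever the prediction is right.
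\STATE\label{st:fit} Let $W$ be the matrix of least norm with $\inn{w_y-w_j}{x}\ge1$ for all $(x,y)$ stored in this epoch and all $j\ne y$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The number $\hat n$ estimates $1/\eps$. The background sample $S'$ is deliberately smaller than this, by a factor of about $\Lambda$. It is then likely to miss a whole neighborhood of $E$, which leaves a gap between $S$ and $S'$. The following definition says what we need from the features.

\begin{definition}\label{def:good}
A feature rule is \emph{$(\rho,\Lambda)$-good} if the following holds for every $W$ with $\eps\ge T^{-2}$ and every integer $0\le n\le1/(\Lambda\eps)$. Draw $m_0$ anchors and a sample $S$ of size $m$ from $\nu$, and a sample $S'$ of size $n$ from $\mu$, all independently. With probability at least $1/2$, some $f=\inn{\theta}{\phi}$ satisfies
\[
f\le0\text{ on }S'\qquad\text{and}\qquad\frac1m\sum_{x\in S}\min(f(x),1)\ge\rho .
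\]
\end{definition}

Step~\ref{st:lp} has the form of the linear program that \citet{KT14} use for reliable learning. Both of our feature rules are piecewise polynomial, with features computable in time polynomial in $D,k,d$. No feature is computed before round $m\ge D$, so any features in use satisfy $D\le T$. MIDA is therefore efficient for all $k$.

Our main theorem uses polynomials on each cell and needs no anchors.

\begin{theorem}\label{thm:main}
Let $\ell=(k-1)\lceil\log_{3/2}k\rceil$. Run MIDA with $m_0=0$, $\rho=1$, $\Lambda=16k^4m$, and the $D=k\binom{d+\ell}{\ell}$ products of a cell indicator with a monomial of degree at most $\ell$. For every log-concave $\mu$, every $U$ and every $T$,
\[
\E[M_T]=O\big(k^6d\,D^2\ln T\big)\le(d+1)^{O(k\ln k)}\,\ln T .
\]
\end{theorem}

The algorithm knows neither $\mu$ nor $T$. The bound does not involve the norm of $U$, the covariance of $\mu$, or the frequencies of the classes.

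The factor $\ln T$ is necessary even when labels are revealed. Take $x=(1,\xi)$ with $\xi$ uniform on $[0,1]$, and two classes separated by a uniformly random threshold. With probability $2/(t+1)$, no earlier example lies between $\xi_t$ and the threshold. On that event, any learner errs with probability at least $1/4$.

Subsection~\ref{sec:proof} proves Theorem~\ref{thm:main}. Subsection~\ref{sec:many} treats large $k$, where that bound is weak.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We start with a known fact about random convex programs \citep{C95,CC05}, and include its short proof.

\begin{lemma}\label{lem:loo}
Let $\Phi:\R^p\to\R$ be convex, piecewise linear and bounded below. Let $K_1,\dots,K_{n+1}$ be i.i.d.\ random polyhedra in $\R^p$ that almost surely have a common point. Let $\theta$ be the minimizer of $\Phi$ over $K_1\cap\dots\cap K_n$ that has least norm. Then $\Pr[\theta\notin K_{n+1}]\le p/(n+1)$.
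\end{lemma}
\begin{proof}
Let $\theta^*$ be the solution with all $n+1$ constraints. The points whose pair $(\Phi,\|\cdot\|)$ is lexicographically smaller than that of $\theta^*$ form a convex set $K_0$, and $K_0\cap\dots\cap K_{n+1}=\emptyset$. By Helly's theorem, at most $p+1$ of these sets already have empty intersection. One of them is $K_0$, since the others contain $\theta^*$. So there are at most $p$ constraints whose individual removal changes the solution. If $\theta\notin K_{n+1}$, then $K_{n+1}$ is one of them. Exchangeability gives the bound.
\end{proof}

We also use the Vapnik--Chervonenkis inequality. The sets $\{\inn{\theta}{\phi}>0\}$ have VC dimension at most $D$. If $\hat\nu$ is the empirical distribution of $m$ independent draws from $\nu$, then $\E\sup_F|\hat\nu(F)-\nu(F)|=O(\sqrt{D/m})$ over these sets \citep[Section 8.3]{V18}. Fix $c_0\ge8$ so that this expectation is at most $\rho/8$.

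\begin{lemma}\label{lem:generic}
With a $(\rho,\Lambda)$-good feature rule, MIDA satisfies
\[
\E[M_T]=O\left(\Big(m_0+\frac D{\rho^2}+\frac{k^2d\,\Lambda D}{\rho}\Big)\frac{\ln T}{\rho}\right).
\]
\end{lemma}
\begin{proof}
Let the algorithm run on an infinite stream. Condition on the past at the start of an epoch with $\eps\ge T^{-2}$. The examples misclassified in step~\ref{st:wait} are i.i.d.\ from $\nu$ and independent of the duration $N$ of that step. The duration is negative binomial with $m'=m_0+m\ge2$ successes, so $\E N=m'/\eps$ and $\E\frac{m'-1}{N-1}=\eps$. Hence
\begin{equation}\label{eq:nhat}
\hat n\ge1,\qquad\E\hat n=1/\eps,\qquad\E[1/\hat n]\le2\eps .
\end{equation}

\emph{Cost of the epoch.} Apply Lemma~\ref{lem:loo} to step~\ref{st:lp}, conditionally on $\hat n$, the anchors and $S$. It gives
\[
\E[\mu(F)\mid\hat n]\le\frac D{n_1+1}\le\frac{4\Lambda D}{\hat n}.
\]
Step~\ref{st:wait} costs $m'$ mistakes, and step~\ref{st:back} costs at most one in expectation. In step~\ref{st:exp}, mistakes occur only on $E\cup F$, and $n_2\le17k^2d\,\hat n/\rho$. The expected cost of the epoch is thus at most
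\[
Q:=m'+1+\frac{17k^2d}{\rho}(1+4\Lambda D).
\]

\emph{Progress in the epoch.} With probability at least $3/4$ we have $\hat n\le4/\eps$, and then $n_1\le1/(\Lambda\eps)$. So the value of the program in step~\ref{st:lp} is at least $\rho$ with probability at least $3/8$. Since $\one[f>0]\ge\min(f,1)$, we get $\E\hat\nu(F)\ge3\rho/8$, and therefore
\begin{equation}\label{eq:recall}
\E\,\nu(F)\ge\rho/4 .
\end{equation}
Given $F$ and $\hat n$, the rounds of step~\ref{st:exp} yield i.i.d.\ polyhedral constraints on the next matrix $W'$, where a round that is not stored yields all of $\R^{k\times d}$. A large multiple of $U$ satisfies any finite number of them. By Lemma~\ref{lem:loo} with $\Phi=0$, the probability that one further round would be both stored and misclassified by $W'$ is at most $kd/(n_2+1)$. Every example outside $E\setminus F$ is stored with probability at least $1/k$. By \eqref{eq:nhat} and \eqref{eq:recall}, the error $\eps'$ of $W'$ satisfies
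\begin{equation}\label{eq:contract}
\E\eps'\le\E\,\mu(E\setminus F)+\E\frac{k^2d}{n_2+1}\le\Big(1-\frac\rho4\Big)\eps+\frac\rho{16}\E[1/\hat n]\le\Big(1-\frac\rho8\Big)\eps .
\end{equation}

\emph{Summing over epochs.} Let $s^*$ be the number of epochs before the first one that starts with error below $T^{-2}$. Iterating \eqref{eq:contract} and applying Markov's inequality gives $\Pr[s^*>s]\le T^2(1-\rho/8)^s$. Thus $\E s^*=O(\rho^{-1}\ln T)$, and these epochs cost at most $Q\,\E s^*$ in expectation. The next epoch starts with greedy predictions. The probability that it errs within $T$ rounds is at most $1/T$, so it and all later epochs add at most $1$ to $\E[M_T]$.
\end{proof}

It remains to exhibit a detector. We add rational functions and clear denominators, a device of \citet{BRS95} that \citet{KS08} and \citet{BPSTWZ19} use with a degree that grows as the margin shrinks. Lemma~\ref{lem:scale} makes the degree depend on $k$ alone.

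\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:generic}, it suffices to show that the features are $(1,\Lambda)$-good. Let $L=\ln(4k^2m)$. Consider the unions, over active pairs, of the sets $C_i\cap\{z_{ij}>L\}$ and of the sets $C_i\cap\{z_{ij}>-L\}$. By \eqref{eq:scale}, the first has $\nu$-measure at most $k^2e^{-L}=1/(4m)$. The second has $\mu$-measure at most $k^2e^L\eps=\Lambda\eps/4$. With probability at least $1/2$, $S$ misses the first union and $S'$ misses the second. Assume so.

Fix a cell $C_i$. Let $j$ range over the at most $k-1$ labels with $(i,j)$ active, and put $v_j=2-z_{ij}/L$. Then:
\begin{itemize}\itemsep0pt
\item at each point of $S\cap C_i$, all $v_j\ge1$ and, almost surely, some $v_j<2$;
\item at each point of $S'\cap C_i$, all $v_j\ge3$.
\end{itemize}
With $q=\lceil\log_{3/2}k\rceil$, define
\[
p_i=\Big(\sum_jv_j^{-q}-2^{-q}\Big)\prod_jv_j^{\,q}.
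\]
This is a polynomial of degree at most $\ell$. It is positive on $S\cap C_i$. It is negative on $S'\cap C_i$, because $(k-1)3^{-q}<2^{-q}$. A large multiple of $\sum_i\one_{C_i}p_i$ is therefore at least $1$ on $S$ and at most $0$ on $S'$.
\end{proof}

\subsection{Analysis for Many Classes}\label{sec:many}

The degree above is of order $k\ln k$ because each $z_{ij}$ can be very negative, so each needs its own denominator. For well-conditioned distributions we show that such values come almost entirely from the walls of the cell, which the learner knows. Anchors then confine $z_{ij}$ to a short interval, and no denominator is needed.

For $l\ne i$, the \emph{slack} $s_{il}(x)=\inn{w_i-w_l}{x}$ is nonnegative on $C_i$. Set
\[
r=\lceil3\ln(10k)\rceil,\qquad m_0=10k^2r,\qquad L=1+\ln(10kr).
\]
For each cell $i$ and each $r$-tuple $a=(a_1,\dots,a_r)$ of anchors, define
\[
N_{i,a}=\Big\{x\in C_i:\ s_{il}(x)\le L\max_{b\le r}s_{il}(a_b)\ \text{ for all }l\ne i\Big\}.
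\]
With a sufficiently large absolute constant $c_1\ge1$, put
\[
\lambda=\ln(2kd\chi\ln T),\qquad\Gamma=c_1\chi^{3/2}\lambda^5\ln T,\qquad\Delta=\sqrt\chi\,\lambda^3(\ln T)^{1/3}.
\]
Let $\ell$ now be the least even integer that is at least $\sqrt{\Gamma/\Delta}\,\log_2(18k^2)$. The features are the products of an indicator $\one_{N_{i,a}}$ with a monomial of degree at most $\ell$. Their number satisfies $D\le k\,m_0^r(d+1)^\ell=e^{O(\Delta)}$.

\begin{theorem}\label{thm:many}
Run MIDA with these features, $\rho=1/(4k^2)$ and $\Lambda=20e^\Delta$. For every $\chi$-conditioned $\mu$ and every $U$,
\[
\E[M_T]\le\exp\Big(O\big(\sqrt\chi\,(\ln T)^{1/3}\ln^3(2kd\chi\ln T)\big)\Big).
\]
In particular, for fixed $\chi$ and fixed $\alpha>0$, we have $\E[M_T]\le T^\alpha\exp\big(O(\ln^{9/2}(kd))\big)$.
\end{theorem}

The learner needs $T$ and $\chi$, but not the affine map in the definition of $\mu$. Affine functions of $x$ remain affine when pulled back through that map, so the analysis can take place in the underlying space. For the rest of this subsection, $\mu$ has mean zero and density $e^{-V}$ with $I\preceq\nabla^2V\preceq\chi I$.

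We use two groups of standard facts. First, let $X\sim\mu$, let $P$ be a set with $\mu(P)\ge e^{-A}$, and let $\bar x=\E[X\mid X\in P]$. The logarithmic Sobolev and quadratic transportation inequalities for $\mu$ \citep[Chapters 5 and 9]{BGL14} give
\begin{equation}\label{eq:conc}
\E e^{\inn uX}\le e^{\|u\|^2/2}\ \text{ for all }u,\qquad\E\,\mathrm{dist}^2(X,P)\le2A,\qquad\|\bar x\|^2\le2A .
\end{equation}
Second, a nonnegative log-concave random variable $Y$ has increasing failure rate, so \citep[Chapter 2]{BP65}
\begin{equation}\label{eq:ifr}
\Pr[Y\ge\E Y]\ge1/e,\qquad\Pr[Y>t\,\E Y]\le e^{1-t},\qquad\mathrm{Var}\,Y\le(\E Y)^2 .
\end{equation}

The key geometric fact is that a polyhedron with few facets can be shrunk at a cost that does not depend on the dimension.

\begin{lemma}\label{lem:shrink}
Let $P$ be an intersection of at most $k$ closed halfspaces with $\mu(P)\ge e^{-A}$, where $A\ge1$. Let $\bar x=\E[X\mid X\in P]$ and $\delta=1/(64\sqrt\chi\ln(3k))$. There is a number $B\ge1$, with $B=O(\chi A\ln k\,\ln(k\chi A))$, such that
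\[
\mu\big((1-\delta)P+\delta y\big)\ge e^{-B}\qquad\text{whenever }\|y-\bar x\|\le\sqrt A .
\]
\end{lemma}

The proof is in Appendix~\ref{app}. The bound on the number of facets is essential: a ball of Gaussian measure $1/2$ in $\R^n$ has measure $e^{-\Omega(\delta^2n)}$ after shrinking. The lemma is akin to Nazarov's bound on the Gaussian surface area of polyhedra \citep[see][]{KOS08}, but it remains informative for sets of very small measure.

\begin{lemma}\label{lem:range}
Suppose $\mu(P_{ij})\ge e^{-A}$ with $A\ge1$. Let $\bar x=\E[X\mid X\in P_{ij}]$, and let $\delta,B$ be as in Lemma~\ref{lem:shrink}. For every $H\ge4$,
\[
\mu\big\{x:\ s_{il}(x)\le Hs_{il}(\bar x)\text{ for all }l\ne i,\ \text{ and }\ z_{ij}(x)<-HB/\delta\big\}\le e^{-A}.
\]
\end{lemma}
\begin{proof}
Write $z=z_{ij}$, $C=\{s_{il}\ge0\text{ for all }l\ne i\}$ and $P=C\cap\{z\ge0\}$. Since $\mu(P_{ij})>0$, the sets $C$ and $P$ differ from $C_i$ and $P_{ij}$ by null sets.

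Let $y\in C$ with $\|y-\bar x\|\le\sqrt A$. The set $(1-\delta)P+\delta y$ lies in $C\cap\{z\ge\delta z(y)\}$ and has measure at least $e^{-B}$. By \eqref{eq:scale}, $\delta z(y)\le B$. So the convex set $C\cap\{z>B/\delta\}$ misses the ball of radius $\sqrt A$ around $\bar x$. Hence there is a unit vector $v$ with $\inn v{y-\bar x}\ge\sqrt A$ for every $y$ in that set.

Now take $x$ as in the statement, and reflect it to $y=\bar x-(x-\bar x)/H$. Then
\[
s_{il}(y)\ge s_{il}(\bar x)/H\ge0\qquad\text{and}\qquad z(y)\ge-z(x)/H>B/\delta .
\]
It follows that $\inn v{\bar x-x}\ge H\sqrt A$, and so $-\inn vx\ge(4-\sqrt2)\sqrt A\ge\sqrt{2A}$. By \eqref{eq:conc}, this halfspace has measure at most $e^{-A}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The bound is trivial if $k>T$, so assume $k\le T$. We show that the rule is $(\rho,\Lambda)$-good. Choose a pair with $\nu(P_{ij})\ge1/k^2$, and write $z=z_{ij}$. Since $\eps\ge T^{-2}$, Lemma~\ref{lem:range} applies with $A=2\ln(kT)\le4\ln T$ and $H=L^2$. We have $e^{-A}\le\eps$, and $HB/\delta\le\Gamma$ when $c_1$ is large enough.

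\emph{The anchors.} By Markov's inequality for the waiting time, at least $r$ anchors fall in $P_{ij}$, except with probability $1/10$. Let $a$ consist of the first $r$ of them. They are i.i.d.\ from $\mu$ conditioned on $P_{ij}$. Under that distribution, each slack is a nonnegative log-concave variable with mean $s_{il}(\bar x)$. By \eqref{eq:ifr},
\[
s_{il}(\bar x)\le\max_bs_{il}(a_b)\le L\,s_{il}(\bar x)\qquad\text{for all }l\ne i,
\]
except with probability $k(1-1/e)^r+kre^{1-L}\le2/10$. Assume this holds, and let $N=N_{i,a}$. Every $x\in N$ has $s_{il}(x)\le Hs_{il}(\bar x)$. By \eqref{eq:ifr} again,
\[
\nu(N\cap P_{ij})\ge(1-ke^{1-L})/k^2\ge0.9/k^2 .
\]

\emph{The samples.} Since $m\ge512k^2$, Chebyshev's inequality shows that at least a $1/(2k^2)$ fraction of $S$ lies in $N\cap P_{ij}$, except with probability $1/10$. By \eqref{eq:scale} and Lemma~\ref{lem:range}, the part of $N$ where $z\notin[-\Gamma,-\Delta]$ has measure at most $e^\Delta\eps+e^{-A}\le\Lambda\eps/10$. So $S'$ misses that part, except with probability $1/10$. All the failure probabilities sum to at most $1/2$.

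\emph{The detector.} Let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$. It is at most $1$ on $[-1,1]$, and at least $-1$ on $\R$ because $\ell$ is even. It increases on $[1,\infty)$, and $\mathsf T_\ell(1+u)\ge\frac12\,2^{\ell\sqrt u}$ for $u\in[0,1]$. Define
\[
f=\frac{\one_N}{8k^2}\left(\mathsf T_\ell\Big(1+\frac{z+\Delta}{\Gamma}\Big)-1\right).
\]
Then $f\le0$ on $S'$, and $f\ge-1/(4k^2)$ everywhere. On $N\cap P_{ij}$ the Chebyshev term is at least $9k^2$, so $f\ge1$ there. The average of $\min(f,1)$ over $S$ is therefore at least $1/(2k^2)-1/(4k^2)=\rho$.

Lemma~\ref{lem:generic} now gives $\E[M_T]\le e^{O(\Delta)}$. The last claim follows from Young's inequality in the form $(\ln T)^{1/3}u\le\alpha\ln T+O_\alpha(u^{3/2})$, together with $(\ln T)^{1/3}(\ln\ln T)^3=o(\ln T)$.
\end{proof}

\section{Discussion and Future Work}

On separable log-concave data, an efficient bandit learner need not pay $\sqrt T$ for exploration. It can locate its mistakes before it knows their labels, and a rough location is enough. The results rely on independent examples. They do not settle the question of \citet{KST08} and \citet{BOZ17} for adversarial sequences. Two further questions remain.

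1. Can an efficient learner make $\mathrm{poly}(k,d)\ln T$ mistakes, even for Gaussian examples? Theorem~\ref{thm:main} is exponential in $k$. Theorem~\ref{thm:many} avoids this, but is not logarithmic in $T$.

2. What can be achieved with noisy labels? The detector of Subsection~\ref{sec:many} uses a single piece $P_{ij}$ and is bounded below on all other mistakes, but step~\ref{st:fit} needs separability. A robust version of that step would be progress toward the small-loss bounds that \citet{BOZ17} also ask for.

\appendix
\section{Deferred Proofs}\label{app}

Throughout, $X\sim\mu$ has mean zero and density $p=e^{-V}$, with $I\preceq\nabla^2V\preceq\chi I$. We first record three standard consequences of the upper bound on the Hessian.

\begin{lemma}\label{lem:smooth}
For every vector $u$ and every Borel set $K$:
\begin{enumerate}\itemsep0pt
\item[(a)] $\E e^{\inn u{\nabla V(X)}}\le e^{\chi\|u\|^2/2}$;
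\item[(b)] $\mu(K+u)\ge\mu(K)^2e^{-\chi\|u\|^2}$;
\item[(c)] every $w$-dimensional orthogonal projection of $X$ has density at most $(\chi/2\pi)^{w/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Taylor's theorem gives $p(x\pm u)\ge p(x)\exp(\mp\inn u{\nabla V(x)}-\chi\|u\|^2/2)$. Integrating over $x$ proves (a). By Cauchy--Schwarz and (a),
\[
\mu(K)^2\le\mu(K+u)\,\E\frac{p(X)}{p(X+u)}\le\mu(K+u)\,e^{\chi\|u\|^2},
\]
which is (b). Adding the two Taylor bounds gives $p(x+u)+p(x-u)\ge2p(x)e^{-\chi\|u\|^2/2}$. This inequality passes to marginals, and integrating it over $u$ proves (c).
\end{proof}

To prove Lemma~\ref{lem:shrink}, we show that $X$ is usually a point of the shrunken polyhedron plus a short combination of few facet normals, and that such combinations have a small cover. The integration by parts is the degrees-of-freedom identity of \citet{MW00}. The passage from covers to measure follows \citet{KL93}.

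\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Let $K=P-\bar x$ and $\kappa=4\ln(3k)$, so that $\delta=1/(16\sqrt\chi\,\kappa)$. For $\tau\in[1/2,1]$, let $R=R_\tau(X)$ be $X$ minus its Euclidean projection onto $\bar x+\tau K$. Let $\mathcal L$ be the span of the normals of the constraints that are tight at the projection. Then $R\in\mathcal L$. The map $R_\tau$ is Lipschitz, and its Jacobian is almost everywhere the orthogonal projection $\Pi_{\mathcal L}$. Put
\[
\psi(\tau)=\E\|R\|^2,\qquad J(\tau)=\E\dim\mathcal L .
\]

\emph{Step 1: few normals are involved.} Let $\xi$ be any random vector, possibly dependent on $\mathcal L$, with $\E e^{\inn u\xi}\le e^{\|u\|^2/2}$ for all $u$. For a fixed $j$-dimensional orthogonal projection $\Pi$, averaging this bound over a Gaussian $u$ with covariance $\Pi/2$ gives $\E e^{\|\Pi\xi\|^2/4}\le2^{j/2}$. The subspace $\mathcal L$ has at most $k^j$ possible values of dimension $j$. Therefore
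\[
\E\exp\Big(\tfrac14\|\Pi_{\mathcal L}\xi\|^2-\ln(3k)\dim\mathcal L\Big)\le\sum_{j\ge0}(\sqrt2/3)^j\le2 .
\]
By Jensen's inequality, $\E\|\Pi_{\mathcal L}\xi\|^2\le\kappa(J+1)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sparse}
\E\inn R\xi\le\sqrt{\kappa\psi(J+1)} .
\end{equation}
Integration by parts gives $J=\E\,\mathrm{div}R=\E\inn R{\nabla V(X)}$. By Lemma~\ref{lem:smooth}(a), we may take $\xi=\nabla V(X)/\sqrt\chi$ in \eqref{eq:sparse}. This yields $J^2\le\chi\kappa\psi(J+1)$, and hence
\begin{equation}\label{eq:J}
J\le\chi\kappa\psi+1 .
\end{equation}

\emph{Step 2: the distance grows slowly.} We have $\|R\|^2=\tau^2\mathrm{dist}^2((X-\bar x)/\tau,K)$. This is continuously differentiable in $\tau$, with derivative $\frac2\tau(\|R\|^2-\inn R{X-\bar x})=O(\|X-\bar x\|^2)$. So we may differentiate under the expectation. Taking $\xi=X$ in \eqref{eq:sparse} and using \eqref{eq:J} gives $\E\inn RX\le\sqrt\chi\,\kappa(\psi+1)$. By \eqref{eq:conc}, $|\E\inn R{\bar x}|\le\psi/2+A$. Consequently,
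\[
-\psi'\le8\sqrt\chi\,\kappa\,(\psi+A).
\]
Since $\psi(1)\le2A$ by \eqref{eq:conc}, Gr\"onwall's inequality gives $\psi(1-2\delta)\le3eA\le9A$. Fix $\tau=1-2\delta$. Then $J\le10\chi\kappa A$ by \eqref{eq:J}. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:event}
\|R\|\le6\sqrt A\qquad\text{and}\qquad\dim\mathcal L\le40\chi\kappa A .
\end{equation}

\emph{Step 3: $K$ is thin in few directions.} Let $\Sigma$ be the covariance of $X$ conditioned on $P$. By \eqref{eq:ifr}, the slack of each constraint of $P$ has conditional standard deviation at most its conditional mean. So $K$ contains the image of the unit ball under $\Sigma^{1/2}$.

Put $\sigma_0=e^{-3/2}/\sqrt\chi$. Let $\sigma_1^2,\dots,\sigma_w^2$ be the eigenvalues of $\Sigma$ that are at most $\sigma_0^2$, and let $\mathcal T$ be the span of their eigenvectors. By Lemma~\ref{lem:smooth}(c), the conditional distribution projected onto $\mathcal T$ has density at most $e^A(\chi/2\pi)^{w/2}$. Its entropy is at most that of the Gaussian with the same covariance, so
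\[
\frac w2\ln\frac{2\pi}\chi-A\le\sum_{b=1}^w\ln\big(\sqrt{2\pi e}\,\sigma_b\big),\qquad\text{that is,}\qquad\sum_{b=1}^w\ln\frac{e\sigma_0}{\sigma_b}\le A .
\]
Hence $w\le A$ and $\prod_b(\sigma_0/\sigma_b)\le e^A$.

\emph{Step 4: covering.} Fix one of the at most $(k+1)^{40\chi\kappa A}$ subspaces $\mathcal L$ allowed by \eqref{eq:event}. The space $\mathcal L+\mathcal T$ has dimension $h\le41\chi\kappa A$. Within it, $K$ contains a centered ellipsoid $\mathcal E$ with semi-axes $\sigma_1,\dots,\sigma_w$ along $\mathcal T$ and $\sigma_0$ in the remaining directions. By the usual volume argument, the ball of radius $6\sqrt A$ in this space is covered by at most $e^A\big(14\sqrt A/(\delta\sigma_0)\big)^h$ translates of $\delta\mathcal E$, with centers in the ball.

Collecting the centers over all $\mathcal L$ gives a set $\mathcal N$ with
\[
\ln|\mathcal N|=O\big(\chi A\ln k\,\ln(k\chi A)\big).
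\]
On the event \eqref{eq:event}, some $u\in\mathcal N$ satisfies
\[
X\in\bar x+(1-2\delta)K+u+\delta K=\bar x+(1-\delta)K+u .
\]
So one of these sets has measure at least $1/(2|\mathcal N|)$. The set $(1-\delta)P+\delta y=\bar x+(1-\delta)K+\delta(y-\bar x)$ is a translate of it by a vector of norm at most $7\sqrt A$. Lemma~\ref{lem:smooth}(b) gives the claim with $B=2\ln(2|\mathcal N|)+49\chi A$.
\end{proof}

\end{document}
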